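# A Complexity Trichotomy for Default Logics Prioritized by Ordinal Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Priorities on default rules can be given a declarative meaning by comparing the sets of defaults that extensions apply. We classify the logics that arise in this way. The comparison may be any polynomial time preorder that depends only on relative priorities, is preserved when the same default is added to both sets, and strictly prefers a set to an equally large one whose members all have lower priority. With total priorities, propositional cautious reasoning is complete for $\Theta_3^p$, $\Delta_3^p$ or $\Pi_3^p$. With partial priorities, interpreted through their total extensions, it is complete for $\Theta_3^p$ or $\Pi_3^p$. We give criteria for each case. For prerequisite-free normal defaults with atomic conclusions, Horn facts and total priorities, inferring an atom takes polynomial time if the comparison is lexicographic except near the ends of the sets, and is co-NP-hard otherwise. Finally, every polynomial time, ordinal and path independent selection of generating sets that obeys Principle I of Brewka and Eiter gives a $\Delta_3^p$-hard logic. Among these logics the lexicographic one has the least possible complexity for total priorities.

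## 1. Introduction

A theory in default logic (Reiter, 1980) may have many extensions, because its rules may be in conflict. Priorities on the rules say how the conflicts should be resolved. However, an ordering on rules does not by itself say which extensions are best. One extension may apply the first and the fourth rule, and another the second and the third. A prioritized default logic has to say what happens in such cases.

One approach lets the priorities steer the construction of an extension (Brewka, 1994; Baader & Hollunder, 1995). Another compares the finished extensions by the defaults they apply, for example lexicographically (Rintanen, 1998b). Rintanen (1998a) showed that lexicographic comparison has two opposite computational effects. In general it has a cost: with total priorities cautious reasoning is $\Delta_3^p$-complete, whereas without priorities it is $\Pi_2^p$-complete (Gottlob, 1992). In some restricted classes it has a benefit: reasoning with prerequisite-free normal defaults and Horn facts drops from co-NP-hard to polynomial time.

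These results concern one comparison. To design a prioritized logic one would like to know whether some other comparison avoids the cost, and which other comparisons bring the benefit. An analysis of individual proposals cannot settle either question.

In this article we answer both questions for all polynomial time preorders that satisfy three conditions. Only the relative order of the defaults may matter. A weak preference must survive when the same default is added to both sets. And a set must be strictly better than an equally large set if each of its defaults outranks each default of the other. The preorder need not be total or have a numerical representation.

First we analyze unrestricted theories. With total priorities there are three possibilities: cautious reasoning is complete for $\Theta_3^p$, for $\Delta_3^p$, or for $\Pi_3^p$. Hence none of these logics has a polynomial time translation to cautious reasoning in Reiter's logic, unless the polynomial hierarchy collapses. The first case occurs for the comparisons that violate Principle I of Brewka and Eiter (1999), which requires that exchanging a default for a higher one is an improvement. With partial priorities only the first and the last case remain. The lexicographic logic with partial priorities, left open by Rintanen (1998a), is one instance.

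We continue with the prerequisite-free Horn class under total priorities. Here reasoning is tractable if the comparison is lexicographic apart from a bounded number of positions at the ends of the sets, and co-NP-hard otherwise. If defaults shared by two extensions never affect their comparison, lexicographic comparison is the only tractable one, unless P = NP.

Finally we show that the $\Delta_3^p$ lower bound does not depend on comparing extensions in pairs. It holds for all polynomial time, ordinal and path independent selection rules that obey Principle I.

## 2. Preliminaries on Computational Complexity

The classes $\Sigma_i^p$, $\Pi_i^p$ and $\Delta_i^p$ are those of the polynomial hierarchy. The class $\Theta_{i+1}^p$ consists of the problems solvable in polynomial time with one round of parallel queries to a $\Sigma_i^p$ oracle. Any constant number of rounds gives the same class (Wagner, 1990; Buss & Hay, 1991). We have $\Sigma_2^p\cup\Pi_2^p\subseteq\Theta_3^p\subseteq\Delta_3^p\subseteq\Pi_3^p$. Hardness refers to polynomial time many-one reductions.

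Below, $X,Y,Z$ are tuples of Boolean variables, which we identify with their values in $\{0,1\}$.

**Theorem 2.1** *The following problems are hard for the classes indicated.*

1. *($\Theta_3^p$; Wagner, 1987; Lukasiewicz & Malizia, 2017.) Given formulae $\theta_1,\dots,\theta_m$ such that $\exists Y\forall Z\,\theta_v$ holds exactly for $v$ in a nonempty initial segment $\{1,\dots,v^*\}$, is $v^*$ odd?*
2. *($\Delta_3^p$; Krentel, 1988, 1992.) Given $j$ and a formula $\theta$ such that some $X$ satisfies $\forall Z\,\theta$, is the $j$th bit of the lexicographically greatest such $X$ equal to 1?*
3. *($\Pi_3^p$; Wrathall, 1976.) Given $\theta$, does $\forall X\exists Y\forall Z\,\theta$ hold?*

*When $Z$ is empty and the formulae are in 3-CNF, the problems are hard for $\Theta_2^p$, $\Delta_2^p$ and $\Pi_2^p$, respectively.*

## 3. Preliminaries on Default Logic

A *default theory* $\Delta=\langle D,W\rangle$ consists of a finite set $W$ of propositional formulae and a finite set $D$ of defaults $\alpha{:}\beta_1,\dots,\beta_l/\gamma$. A default $\alpha{:}\beta/\beta$ is *normal*. It is *prerequisite-free* if $\alpha=\top$, and then we omit $\alpha$.

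**Definition 3.1 (Reiter, 1980)** *A set $E$ is an* extension *of $\Delta$ if it equals the least deductively closed set $E'\supseteq W$ such that $\gamma\in E'$ whenever $\alpha{:}\beta_1,\dots,\beta_l/\gamma\in D$, $\alpha\in E'$, and no $\neg\beta_i$ is in $E$. The* generating set *$GD(E)$ consists of the defaults with $\alpha\in E$ and no $\neg\beta_i$ in $E$.*

An extension is the deductive closure of $W$ and the conclusions of its generating defaults. No extension properly includes another, so the same holds for generating sets. Extensions of a normal theory with a consistent $W$ are consistent (Reiter, 1980). If in addition all defaults are prerequisite-free, the generating sets are the maximal sets of defaults whose conclusions are jointly consistent with $W$.

Whether a subset of $D$ is a generating set, and whether the corresponding extension contains a formula $\phi$, can be tested in polynomial time with an NP oracle (Rintanen, 1998a, Lemma 5.5). Hence it is a $\Sigma_2^p$ question whether some extension, or some extension without $\phi$, has a generating set with a given polynomial time property. We call such questions *extension queries*.

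## 4. Prioritized Default Logics Based on Comparison

A *rank set* is a finite set of rational numbers. Smaller numbers stand for higher priorities. We list a rank set $A$ as $a_1<\dots<a_k$ and say that $a_i$ is at *position* $i$. Likewise $b_i$ is the element of $B$ at position $i$.

**Definition 4.1 (Comparison)** *A* comparison *is a reflexive and transitive relation $\succeq$ on rank sets, with strict part $\succ$, that is decidable for subsets of $\{1,\dots,n\}$ in time polynomial in $n$ and satisfies the following conditions.*

- *(C1) If $A\succeq B$ and $h:A\cup B\to\mathbb Q$ is strictly increasing, then $h(A)\succeq h(B)$.*
- *(C2) If $A\succeq B$ and $c\notin A\cup B$, then $A\cup\{c\}\succeq B\cup\{c\}$.*
- *(C3) If $|A|=|B|\ge1$ and $\max A<\min B$, then $A\succ B$.*

*The comparison is* cancellative *if the converse of (C2) also holds.*

By (C1), using rational rather than integer ranks is only a convenience. Condition (C3) excludes criteria that ignore the priorities, such as plain cardinality.

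**Definition 4.2 (Preferredness)** *Let $\mathcal T$ be a strict total order $\delta_1,\dots,\delta_n$ on $D$, and let $R(E)=\{i\mid\delta_i\in GD(E)\}$. An extension $E$ is $\mathcal T$-preferred if no extension $E'$ has $R(E')\succ R(E)$. For a strict partial order $\mathcal P$, it is $\mathcal P$-preferred if it is $\mathcal T$-preferred for some strict total order $\mathcal T\supseteq\mathcal P$.*

For a fixed comparison, *cautious reasoning* is the problem of testing, given $\Delta$, $\mathcal P$ and $\phi$, whether $\phi$ is in all $\mathcal P$-preferred extensions.

**Example 4.1** Table 1 lists some comparisons. There $\triangle$ is symmetric difference, $\max\emptyset=-\infty$, and $\min\emptyset$ and missing elements are $+\infty$. Row 3 gives the logic of Rintanen (1998a, Definition 5.2). The last two columns are explained by Definition 4.4 and Theorem 4.20. □

| | comparison | $A\succeq B$ if and only if | type | Horn class |
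|---|---|---|---|---|
| 1 | strongest default | $\min A\le\min B$ | 1 | co-NP-hard |
| 2 | weakest default | $\max A\le\max B$ | 2 | co-NP-hard |
| 3 | lexicographic | $A=B$ or $\min(A\triangle B)\in A$ | 3 | PTIME |
| 4 | guarded lexicographic | row 3 holds and $a_2\le b_2$ | 3 | PTIME |
| 5 | reverse lexicographic | $A=B$ or $\max(A\triangle B)\in B$ | 3 | co-NP-hard |
| 6 | graded lexicographic | $A$ is larger, or equally large and row 3 holds | 3 | co-NP-hard |
| 7 | two-way lexicographic | rows 3 and 5 both hold | 4 | co-NP-hard |
| 8 | dominance | $a_i\le b_i$ for all $i$ | 4 | co-NP-hard |

Table 1: Examples of comparisons

The classification depends on two kinds of small changes to a rank set. A *shift* at position $i$ replaces $a_i$ by a smaller number without changing its position. By (C3) for singletons and (C2), the resulting set $A'$ satisfies $A'\succeq A$. Two sets of size $k$ are *separated* if $\max(a_l,b_l)<\min(a_{l+1},b_{l+1})$ for all $l<k$.

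**Definition 4.3** *Position $i$ of size $k$ is* null *if also $A\succeq A'$ when $A'$ results from a set $A$ of size $k$ by a shift at $i$. Otherwise it is* essential. *Position $i$* outweighs *position $j$ in size $k$ if $A\succeq B$ for separated sets of size $k$ that differ only in that $a_i<b_i$ and $a_j>b_j$.*

By (C1), neither notion depends on the sets chosen.

**Definition 4.4 (Types)** *A comparison is of*

- type 1 *if the last position of some size is null,*
- type 2 *if some position is null, but no last position is,*
- type 3 *if no position is null, and in some size some position outweighs an adjacent one,*
- type 4 *if no position is null, and no position outweighs an adjacent one.*

**Lemma 4.5** *Let $|A|=|B|$ and $a_i\le b_i$ for all essential positions $i$. Then $A\succeq B$. If one of these inequalities is strict, then $A\succ B$.*

*Proof:* Let $c_i=\min(a_i,b_i)$. These numbers are increasing and form a rank set $C$. Shifting from left to right, we obtain $C$ from $B$. We also obtain $C$ from $A$, by shifts at null positions only. Hence $A\succeq C\succeq B$. In the strict case one of the shifts from $B$ to $C$ is at an essential position. □

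Thus by (C3) every size $k\ge1$ has an essential position. Moreover, types 3 and 4 are exactly the comparisons for which $C\cup\{a\}\succ C\cup\{b\}$ whenever $a<b$ and $a,b\notin C$. This is Principle I of Brewka and Eiter (1999).

**Lemma 4.6** *Assume that no position is null. Let $|A|=|B|$ and $a_i<b_i$, and let $i$ outweigh every $j$ with $a_j>b_j$. Then $A\succ B$.*

*Proof:* Let $u=\max(a_i,b_{i-1})$, or $u=a_1$ if $i=1$. Then $u<b_i$. Starting from $B$, treat the positions $j$ with $a_j>b_j$ in decreasing order. At each step replace the element at position $j$ by $a_j$, and decrease the element at position $i$ slightly, keeping it above $u$.

The sequences before and after a step are increasing and separated. Indeed, in both of them the element at position $j+1$ is at least $a_{j+1}>a_j$, and the element at position $i-1$ is at most $u$. Because $i$ outweighs $j$, each step is a weak improvement. The final set $C$ has $c_l\ge a_l$ for all $l$, and $c_i>a_i$. By Lemma 4.5, $A\succ C\succeq B$. □

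For lower bounds we use rank sets that have one element in each of $k$ intervals. Fix decreasing bijections $h_i$ from $\mathbb Q$ onto the rational intervals $(i,i+1)$. We identify a *point* $x\in\mathbb Q^k$ with the rank set $\{h_1(x_1),\dots,h_k(x_k)\}$, so that larger coordinates are better. By (C1), whether $x\succeq y$ depends only on the signs of the coordinates of $x-y$.

Let $J\subseteq\{1,\dots,k\}$. A *sign cone* on $J$ is a set $K$ of vectors vanishing outside $J$ that contains all nonnegative such vectors, is closed under addition, and in which membership depends only on signs. A position $i\in J$ is a *veto* of $K$ if $v_i\ge0$ for all $v\in K$. Let $z_{i,J}$ be the vector with $-1$ at $i$, with $1$ on the rest of $J$, and with $0$ elsewhere. Since nonnegative vectors may be added, $i$ is a veto if and only if $z_{i,J}\notin K$.

The next lemma is a form of the decisiveness argument of social choice theory (see Section 6). The unit vectors are denoted by $e_i$.

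**Lemma 4.7** *Let $K$ be a sign cone on $J$. If $-e_j\notin K$ for some $j\in J$, then $K$ has a veto. If $i$ is the only veto, then $e_i-e_j\in K$ for all other $j\in J$.*

*Proof:* For each $j$ that is not a veto, $K$ contains the vector with $-|J|$ at $j$ and $1$ on the rest of $J$. The sum $v$ of these vectors is negative at every position of $J$ that is not a veto. If there is no veto, adding a nonnegative vector to $v$ gives the signs of any $-e_j$. If $i$ is the only veto, it gives the signs of any $e_i-e_j$. □

For a comparison, the vectors $v\succeq0$ that vanish outside $J$ form a sign cone, because $u\succeq0$ and $v\succeq0$ imply $u+v\succeq u\succeq0$. We call its vetoes the vetoes *in* $J$. They can be found in polynomial time. Position $i$ is null if and only if $-e_i\succeq0$, and it outweighs $j$ if and only if $e_i-e_j\succeq0$.

If no position is null, Lemma 4.7 lets us list the positions as $i_1,\dots,i_k$ so that each $i_t$ is a veto in $\{i_t,\dots,i_k\}$. We call this a *veto sequence*. If $x$ is lexicographically greater than $y$ when the coordinates are read in this order, then $y\not\succeq x$.

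**Lemma 4.8** *For each comparison of type 1, 2 or 3 there is a constant $r\ge1$ with the following property.*

1. *In type 1, every essential position $i$ has $i\le r$.*
2. *In type 2, every essential position $i$ of size $k$ has $i\le r$ or $i>k-r$.*
3. *In type 3, either $i$ outweighs $j$ in size $k$ whenever $r<i<j\le k-r$ (the* forward *case), or $j$ outweighs $i$ for all such $i,j,k$ (the* backward *case).*

*Proof:* Let $r$ be a size in which the null position or the adjacent pair of Definition 4.4 occurs. Being null and outweighing are both expressed by instances of $\succeq$. By (C2) they persist when common elements are added before or after all the others. This gives the first two claims, and the third for $j=i+1$. The general case follows by adding the vectors $e_l-e_{l+1}$ for $i\le l<j$, or their negatives. □

**Lemma 4.9** *Let the comparison be of type 4, and let $k=6m+2$. In time polynomial in $m$ one can find distinct positions $f$ and $i_t,i'_t,g_t$ for $1\le t\le m$, such that $f$ is a veto in $\{1,\dots,k\}$ and the following holds. For $X\in\{0,1\}^m$ and $U\in\mathbb Q^m$ let $[X,U]$ be the point with $1$ at $f$, $X_t$ at $i_t$, $1-X_t$ at $i'_t$, $U_t$ at $g_t$, and $0$ elsewhere. Then $[X',U']\succeq[X,U]$ implies $X'=X$.*

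*Proof:* Divide the positions into the pairs $\{2l-1,2l\}$. Every nonempty union of pairs has at least two vetoes by Lemma 4.7, because a unique veto would outweigh its partner.

Choose $f$, and remove its pair to obtain $J_1$. For $t=1,\dots,m$ choose two vetoes $i_t,i'_t$ in $J_t$, and remove their pairs to obtain $J_{t+1}$. Choose the positions $g_t$ in $J_{m+1}$, which has at least $2m$ members.

If $X$ and $X'$ first differ at $t$, then $[X',U']-[X,U]$ vanishes outside $J_t$ and is negative at $i_t$ or at $i'_t$. Both are vetoes in $J_t$, so $[X',U']\not\succeq[X,U]$. □

### 4.1 Complexity in the General Case

#### 4.1.1 Summary

**Theorem 4.10** *For every comparison, cautious reasoning is complete for the class given in Table 2. The lower bounds hold for normal default theories.*

| type | total priorities | reference | arbitrary priorities | reference |
|---|---|---|---|---|
| 1 | $\Theta_3^p$ | L4.11, L4.13 | $\Theta_3^p$ | L4.13, L4.16 |
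| 2 | $\Theta_3^p$ | L4.11, L4.13 | $\Pi_3^p$ | L4.11, L4.18 |
| 3 | $\Delta_3^p$ | L4.11, L4.14 | $\Pi_3^p$ | L4.11, L4.17 |
| 4 | $\Pi_3^p$ | L4.11, L4.15 | $\Pi_3^p$ | L4.11, L4.15 |

Table 2: Complexity of cautious reasoning, with references to the lemmas that prove it

#### 4.1.2 Upper Bounds

**Lemma 4.11** *Cautious reasoning is in $\Pi_3^p$. With total priorities it is in $\Theta_3^p$ for types 1 and 2, and in $\Delta_3^p$ for type 3.*

*Proof:* To refute a consequence $\phi$, guess $\mathcal T$ and a set of defaults. Extension queries verify that it generates an extension without $\phi$ and that no extension is strictly better. This gives membership in $\Pi_3^p$.

Now let the priorities be total, and let $r$ be as in Lemma 4.8. The *profile* of a rank set consists of its size and its first $r$ and last $r$ elements. The subsets of $\{1,\dots,n\}$ have polynomially many profiles, and these can be listed with one representative each.

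In types 1 and 2, sets with the same profile are equivalent by Lemma 4.5. For each profile ask whether some extension without $\phi$ has that profile, and whether some extension is strictly better than the representative. The consequence fails exactly when the answers for some profile are yes and no, respectively. All the queries can be asked in parallel.

In type 3, compute one *candidate* for each profile that some extension has. It is the generating set with that profile whose remaining elements form the lexicographically least sequence. The sequence is read from the left in the forward case and from the right in the backward case. Extension queries determine it one element at a time.

By Lemmas 4.6 and 4.8, the candidate is strictly better than every other generating set with the same profile. By transitivity, the preferred extensions are given by the candidates to which no candidate is strictly preferred. It remains to test $\phi$ in each of them. □

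#### 4.1.3 Lower Bounds with Total Priorities

As in Gottlob's (1992) reduction, prerequisites evaluate the innermost universal quantifier. We use atoms $p_{i,v}$ for $1\le i\le k$ and $0\le v\le M$, where $p_{i,v}$ means $x_i=v$. A formula $\psi$ over these and auxiliary atoms *describes* the set of points $x\in\{0,\dots,M\}^k$ for which $\psi$ becomes valid when the atoms $p_{i,v}$ are given their truth values. By the Cook–Levin construction, a set defined by a co-NP condition has a description that is computable in polynomial time.

**Lemma 4.12** *Let $\psi$ describe a set $\Gamma$, and let $f$ be a position with $x_f\ge1$ for all $x\in\Gamma$. In time polynomial in $k$, $M$ and $|\psi|$ one can construct a normal theory with defaults $\delta_{i,v}$ whose extensions $E_x$ correspond bijectively to the points of*
$$\Gamma\cup\{x\in\{0,\dots,M\}^k\mid x_f=0\}.$$
*Here $GD(E_x)=\{\delta_{i,x_i}\mid 1\le i\le k\}$, and a formula over the atoms $p_{i,v}$ is in $E_x$ if and only if it is true of $x$.*

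*Proof:* Let $W=\{\neg p_{i,v}\vee\neg p_{i,w}\mid v\ne w\}$. For $v\ge1$ let $\delta_{f,v}=\psi_v{:}p_{f,v}/p_{f,v}$, where $\psi_v$ is $\psi$ with the atoms $p_{f,w}$ evaluated according to $x_f=v$. In all other cases let $\delta_{i,v}={:}p_{i,v}/p_{i,v}$.

An extension is the closure of $W$ and a set of atoms. It is consistent, so it has at most one atom for each $i$. It has at least one, since otherwise $\delta_{i,0}$ would be generating. It therefore determines a point $x$ and decides every $p_{i,v}$. If $x_f=v\ge1$, it contains $\psi_v$, which means that $x\in\Gamma$.

Conversely, let $x\in\Gamma$ or $x_f=0$. The closure of $W$ and the atoms $p_{i,x_i}$ contradicts the justifications of all defaults other than the $\delta_{i,x_i}$. Those with $i\ne f$ have no prerequisite, and together with $W$ their conclusions yield the prerequisite of $\delta_{f,x_f}$. Hence the closure is an extension. □

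The defaults $\delta_{i,v}$ with a fixed $i$ form *block* $i$. In the *standard order* the blocks come by increasing $i$, and each block is ordered by decreasing $v$. Under this order the extensions compare as their points do, by (C1). We use the standard order in this subsection, and state queries as conditions on points. We write $\mathbf 0$ and $\mathbf 1$ for constant vectors.

**Lemma 4.13** *For every comparison, cautious reasoning with total priorities is $\Theta_3^p$-hard.*

*Proof:* Take an instance of Theorem 2.1(1), and let $k=|Y|+1$. Some position of size $k$ is essential, so there is a veto $f$ in $\{1,\dots,k\}$. Whenever $Y$ satisfies $\forall Z\,\theta_v$, let $\Gamma$ contain the point with $x_f=v$ and with $2v\mathbf 1+Y$ in the other coordinates.

Because $f$ is a veto, no point with $x_f<v^*$ is strictly better than a point with $x_f=v^*$. Hence some point with $x_f=v^*$ is preferred. A point with $1\le x_f<v^*$ is smaller than that point in every coordinate, and so it is not preferred. Therefore "$x_f$ is zero or odd" is a cautious consequence if and only if $v^*$ is odd. □

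**Lemma 4.14** *For types 3 and 4, cautious reasoning with total priorities is $\Delta_3^p$-hard.*

*Proof:* We use only two properties of the preferred members of a finite set of points.

- (a) If $x\ne y$ are in the set and $x\ge y$ in every coordinate, then $y$ is not preferred.
- (b) There is an ordering of the coordinates, computable in time polynomial in $k$, for which the lexicographically greatest point of every such set is preferred.

Lemma 4.5 gives (a), and a veto sequence gives (b).

Take an instance of Theorem 2.1(2) with $|X|=m$. Call $X$ a solution if it satisfies $\forall Z\,\theta$, and let $X^*$ be the greatest solution. Let $k=2m+1$. Write points as $(c,X,U)$ in the ordering of (b), and let $f$ be the position of $c$. The set $\Gamma$ consists of

- the points $(1,X,\mathbf 0)$ where $X$ is a solution, and
- the points $(1,X,\mathbf 1+Y)$ where $X$ and $X\oplus Y$ are solutions and $X\oplus Y$ is lexicographically greater than $X$.

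Here $\oplus$ is bitwise addition modulo 2. The point $(1,X^*,\mathbf 0)$ is lexicographically greatest, so it is preferred by (b). No other point $(1,X,\mathbf 0)$ is preferred, by (a). Hence "if $c=1$ and $U=\mathbf 0$, then $X_j=1$" is a cautious consequence if and only if $X^*_j=1$. □

**Lemma 4.15** *For type 4, cautious reasoning with total priorities is $\Pi_3^p$-hard.*

*Proof:* Take $\forall X\exists Y\forall Z\,\theta$ with $|X|=|Y|=m$. Call $Y$ a *witness* for $X$ if $\forall Z\,\theta(X,Y,Z)$ holds. In the notation of Lemma 4.9, let $\Gamma$ consist of all points $[X,\mathbf 0]$, and of the points $[X,\mathbf 1+Y]$ where $Y$ is a witness for $X$.

If $X$ has a witness, then $[X,\mathbf 0]$ is not preferred, by Lemma 4.5. Assume that it has none. Then every other point either has $x_f=0$ or is of the form $[X',U]$ with $X'\ne X$. By Lemma 4.9, $[X,\mathbf 0]$ is preferred. Hence "if $x_f=1$, then $U\ne\mathbf 0$" is a cautious consequence if and only if every $X$ has a witness. □

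#### 4.1.4 Results for Arbitrary Priorities

**Lemma 4.16** *For type 1, cautious reasoning is in $\Theta_3^p$.*

*Proof:* Let $r$ be as in Lemma 4.8. A *sketch* of $E$ is a pair $(k,G)$ where $k=|GD(E)|$ and $G$ is a subset of $GD(E)$ of size $\min(k,r)$. Its *value* under $\mathcal T$ consists of the ranks of $G$ and the numbers $n+1,\dots,n+k-|G|$.

By Lemmas 4.5 and 4.8, $R(E)$ is at least as good as the value of each of its sketches. It is equivalent to the value of the sketch formed by its $\mathcal T$-first defaults. Hence $E$ is $\mathcal T$-preferred if and only if it has a sketch whose value is $\succ$-maximal among the values of all sketches of all extensions.

There are polynomially many possible sketches, and they do not depend on $\mathcal T$. One round of extension queries finds the sketches of extensions, and those of extensions without $\phi$. One further NP query asks whether some $\mathcal T\supseteq\mathcal P$ makes a sketch in the second list maximal in the first. □

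In the next two proofs we use the fact that replacing members of a rank set by smaller numbers, with no change of size, does not increase the element at any position.

**Lemma 4.17** *For type 3, cautious reasoning is $\Pi_3^p$-hard.*

*Proof:* Use the set $\Gamma$ and the query of Lemma 4.15, with $k=3m+1$ and any choice of distinct positions $f,i_t,i'_t,g_t$. Let $\mathcal P$ order each block by decreasing $v$, and leave different blocks unrelated.

If $Y$ is a witness for $X$, then $[X,\mathbf 1+Y]$ results from $[X,\mathbf 0]$ by replacing defaults by higher ones. By Lemma 4.5 it is strictly better under every $\mathcal T\supseteq\mathcal P$.

Assume that $X$ has no witness. Every permutation of the blocks gives a total order that extends $\mathcal P$. Put block $f$ at the first position of a veto sequence for size $k$. Put the other $m$ blocks in which $[X,\mathbf 0]$ has the value 1 at the next $m$ positions of that sequence. Then $[X,\mathbf 0]$ is lexicographically greatest along the veto sequence, and so it is preferred. □

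**Lemma 4.18** *For type 2, cautious reasoning is $\Pi_3^p$-hard.*

*Proof:* Start from the same quantified formula. Let $k=2m+1$, $f=1$ and $M=3$. Let $\Gamma$ consist of all points $(1,2X,\mathbf 0)$, and of the points $(1,2X+\mathbf 1,\mathbf 1+Y)$ where $Y$ is a witness for $X$. In the theory of Lemma 4.12 replace every default by $r$ syntactically distinct equivalent copies, where $r$ is as in Lemma 4.8. The copies of a default are generating together.

The order $\mathcal P$ has the following pairs, for all copies. The default $\delta_{1,1}$ precedes all others. In the blocks for $X$, value 1 precedes value 0, and value 3 precedes value 2. In the blocks for $Y$, values 1 and 2 precede value 0.

Let $Y$ be a witness for $X$. Passing from $(1,2X,\mathbf 0)$ to $(1,2X+\mathbf 1,\mathbf 1+Y)$ replaces every generating default outside block 1 by a higher one. Under every $\mathcal T\supseteq\mathcal P$, no position gets worse and the last one improves. The last position is essential, so $(1,2X,\mathbf 0)$ is not preferred.

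Assume that $X$ has no witness. Let $L$ consist of the copies of $\delta_{1,0}$ and, for each $t$, the defaults in the block for $X_t$ with values outside $\{2X_t,2X_t+1\}$. Some $\mathcal T\supseteq\mathcal P$ places $L$ last. The extension for $(1,2X,\mathbf 0)$ has the ranks $1,\dots,r$ and no generating default in $L$. Every other extension has the same number of generating defaults, and at least $r$ of them are in $L$. So $(1,2X,\mathbf 0)$ is at least as good at the first $r$ and the last $r$ positions. By Lemmas 4.5 and 4.8 it is preferred.

Hence "if $x_1=1$, then the last $m$ coordinates are not all zero" is a cautious consequence if and only if every $X$ has a witness. □

### 4.2 Complexity in Syntactically Restricted Cases

#### 4.2.1 Summary

By the *Horn class* we mean cautious reasoning where the priorities are total, all defaults have the form ${:}p/p$ for atoms $p$, $W$ consists of Horn clauses, and the query is an atom. Without priorities such theories are intractable, and with lexicographic comparison they are tractable (Rintanen, 1998a, Theorems 4.12 and 5.21).

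**Definition 4.19** *A comparison is* essentially lexicographic *if there is a constant $s\ge1$ such that $A\succ B$ whenever, for some $i$ with $s<i\le\min(|A|,|B|)-s$, we have $a_j=b_j$ for all $j<i$ and $a_i<b_i$.*

**Theorem 4.20** *Reasoning in the Horn class takes polynomial time if the comparison is essentially lexicographic. For every other comparison it is co-NP-hard.*

The two parts are Lemmas 4.22 and 4.25. For cancellative comparisons, such as rows 3 and 5–8 of Table 1, both classifications take a simple form.

**Corollary 4.21** *Let the comparison be cancellative. Cautious reasoning with total priorities is $\Delta_3^p$-complete if $\{1,4\}$ and $\{2,3\}$ are comparable, and $\Pi_3^p$-complete otherwise. The Horn class is co-NP-hard unless the comparison is exactly the lexicographic one.*

*Proof:* Cancelling common elements turns a shift into a comparison of singletons, so no position is null by (C3). It turns outweighing into a comparison of $\{1,4\}$ and $\{2,3\}$. Theorem 4.10 gives the first claim.

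For the second, assume that the comparison is essentially lexicographic and that $\min(A\triangle B)\in A$. Add $s$ common elements before and $s+1$ common elements after all members of $A\cup B$. Definition 4.19 applies to the resulting sets, and cancellation gives $A\succ B$. □

#### 4.2.2 Tractable Classes

**Lemma 4.22** *For an essentially lexicographic comparison, the generating sets of all preferred extensions of a theory in the Horn class can be listed in polynomial time.*

*Proof:* We may assume that $W$ is consistent, and we identify defaults with their ranks. A set $K$ is contained in a generating set if and only if its conclusions are consistent with $W$. For such $K$, let $G(K)$ be obtained by going through the defaults in order and adding each one that preserves consistency. This is the lexicographically best generating set that contains $K$. Call the sets $G(K)$ with $|K|\le2s+1$ candidates.

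We show that for every other generating set $B$ some candidate is strictly better. Since $B=G(B)$, we have $|B|\ge2s+2$. Let $K$ consist of the first $s$ and the last $s+1$ elements of $B$, and let $A=G(K)$. Then $A\ne B$, and the least element of $A\triangle B$ is some $a_i$.

Because $B\not\subseteq A$, there is $b\in B\setminus A$, and $b>a_i$. As $b\notin K$, the last $s+1$ elements of $B$ are greater than $b$, and they belong to both sets. Hence $A$ and $B$ agree before position $i$, $a_i<b_i$, and $i\le\min(|A|,|B|)-s$. If $i>s$, then $A\succ B$.

Assume $i\le s$. Since $A$ contains $K\cup\{a_i\}$, we have $|A|\ge2s+2$, $a_j\le b_j$ for $j\le s$, and $a_{s+1}\le b_s$. Let $C$ be a set of size $|A|$ that consists of $b_1,\dots,b_s$, one number between $b_s$ and $b_{s+1}$, and numbers above $\max(A\cup B)$. Then $A\succeq C$ by Lemma 4.5, and $C\succ B$ by Definition 4.19.

Therefore the preferred generating sets are the $\succ$-maximal candidates. □

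The only property of the Horn class that the listing needs is a polynomial time test for containment in a generating set. It therefore also works for Horn defaults with literal facts, for which Rintanen (1998a, Theorem 5.22) gives such a test.

#### 4.2.3 Intractable Classes

**Lemma 4.23** *For type 4, the Horn class is co-NP-hard.*

*Proof:* Let $\theta$ be in CNF with variables $X_1,\dots,X_m$. We may assume that the variables come in pairs, and that $\theta$ contains the two clauses that make the members of each pair equivalent.

Take the positions of Lemma 4.9, and let $g=g_1$. Use the defaults ${:}p_{i,0}/p_{i,0}$ for all $i\ne f$, and ${:}p_{i,1}/p_{i,1}$ for $i$ among $f,g,i_t,i'_t$, in the standard order. The set $W$ contains

- $\neg p_{i,0}\vee\neg p_{i,1}$ for all $i$,
- $p_{i_t,b}\leftrightarrow p_{i'_t,1-b}$ for all $t$ and $b\in\{0,1\}$,
- $p_{i_t,b}\to s_c$ whenever $X_t=b$ satisfies the clause $c$, and
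- $\neg(p_{g,1}\wedge\bigwedge_c s_c)$.

A maximal consistent set of conclusions assigns a value to every $X_t$. Otherwise each of the two values would make every $s_c$ derivable, and the clauses for the pair of $X_t$ prevent this. Hence the extensions are the points $[X,\mathbf 0]$ for all $X$, and the points $[X,e_1]$ for those $X$ that falsify $\theta$.

By Lemmas 4.5 and 4.9, $[X,\mathbf 0]$ is preferred if and only if $X$ satisfies $\theta$. So $p_{g,1}$ is a cautious consequence if and only if $\theta$ is unsatisfiable. □

For the other types we use a family of reductions. If one of them fails, its failure reveals a strict preference.

**Lemma 4.24** *Assume that the Horn class is not co-NP-hard. Then for all integers $r,l,q\ge1$ there are rank sets $A\succ B$ such that $A$ and $B$ have the same first $r$ elements, $|B|\ge r+l$, $|A|-|B|=q-l$, and the last $q$ elements of $A$ exceed $\max B$.*

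*Proof:* Let $\theta$ be in CNF with variables $X_1,\dots,X_m$, where $m\ge1$. Take a default ${:}p/p$ for each atom in the following groups, and order the groups as listed:

- one group of $r$ atoms that do not occur in $W$;
- groups $L_{t,b}$ of $l$ atoms, for $t\le m$ and $b\in\{0,1\}$, which stand for $X_t=b$;
- groups $N_t$ of $q$ atoms, for $t\le m$, which stand for leaving $X_t$ unassigned.

The set $W$ makes the atoms within each group $L_{t,b}$ or $N_t$ equivalent, so we treat each such group as one atom. It forbids any two of $L_{t,0},L_{t,1},N_t$, and any two different $N_t$. It contains $L_{t,b}\to s_t$ and $N_t\to g$. For each clause $c$ it forbids the conjunction of $s_1,\dots,s_m$ and all $L_{t,b}$ such that $X_t=b$ falsifies a literal of $c$. These are Horn clauses.

Consider a maximal consistent set of conclusions. If it contains $N_t$, then $s_t$ is not derivable, and by maximality all other variables are assigned. Such a set is *incomplete*, and its size is $r+l(m-1)+q$. If it contains no $N_t$, then by maximality it assigns all variables, and by consistency it satisfies $\theta$. Such a set is *complete*, and its size is $r+lm$. Every satisfying assignment gives a complete set, and $g$ follows exactly from the incomplete sets.

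Suppose that there is no $\theta$ for which an incomplete set is strictly better than a complete one. Then a complete set is preferred whenever one exists. Hence $g$ is a cautious consequence if and only if $\theta$ is unsatisfiable, contrary to the assumption. So for some $\theta$ there are an incomplete $A$ and a complete $B$ with $A\succ B$. They have the stated properties. □

**Lemma 4.25** *If the Horn class is not co-NP-hard, then the comparison is essentially lexicographic.*

*Proof:* By Lemma 4.23 the type is not 4. Let $r$ be as in Lemma 4.8.

Assume type 1 or 2, and apply Lemma 4.24 with $l=q=r$. The sets have equal size, and $b_j\le a_j$ at the first $r$ and the last $r$ positions. By Lemma 4.5, $B\succeq A$, a contradiction.

Assume the backward case of type 3, and take $l=q=r+1$. The sets have the same size $k\ge2r+1$, and $b_{k-r}<a_{k-r}$. Every $j$ with $b_j>a_j$ satisfies $r<j<k-r$, and so is outweighed by $k-r$. By Lemma 4.6, $B\succ A$, again a contradiction.

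Hence the forward case of type 3 holds. For $\sigma\in\{1,-1\}$ apply Lemma 4.24 with $q=r+1$ and $l=q-\sigma$. This gives $A^\sigma\succ B^\sigma$ with $|A^\sigma|-|B^\sigma|=\sigma$. Let $s$ be the largest size of these four sets, so that $s\ge r$. We verify Definition 4.19 for this $s$. Let $A$, $B$ and $i$ be as in the definition.

First assume that $|A|-|B|=\sigma\in\{1,-1\}$. Let $C$ be a set of size $|B|-|B^\sigma|\ge i$ that consists of $b_1,\dots,b_{i-1}$ and numbers strictly between $a_i$ and $b_i$. Choose a strictly increasing map $h$ on $A^\sigma\cup B^\sigma$ that sends the last $r$ elements of $A^\sigma$ above $\max(A\cup B)$, and all other elements strictly between $\max C$ and $b_i$. This is possible because those $r$ elements exceed $\max B^\sigma$. Define
$$A'=C\cup h(A^\sigma),\qquad B'=C\cup h(B^\sigma).$$
Then $|A'|=|A|$ and $|B'|=|B|$. By (C1) and (C2), $A'\succeq B'$. By Lemma 4.5, $B'\succeq B$.

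The sets $A$ and $A'$ agree before position $i$, and $A$ has the smaller element at position $i$ and at the last $r$ positions. Thus every position $j$ at which $A$ has the larger element satisfies $r<i<j\le|A|-r$, and is outweighed by $i$. By Lemma 4.6, $A\succ A'$. Therefore $A\succ B$.

For arbitrary sizes, connect $A$ to $B$ by a sequence of sets that share their first $i-1$ elements and have strictly increasing $i$th elements. Choose the sizes to change by one at each step and to stay at least $\min(|A|,|B|)$. If $|A|=|B|$, go up once and then down. The previous case applies to every step, and transitivity gives $A\succ B$. □

#### 4.2.4 Logic Programs

A normal logic program under the stable model semantics is a default theory with $W=\emptyset$ and defaults $p_1\wedge\dots\wedge p_j{:}\neg q_1,\dots,\neg q_l/p$ over atoms.

**Theorem 4.26** *For normal logic programs and every comparison, Table 2 holds with $\Theta_2^p$, $\Delta_2^p$ and $\Pi_2^p$ in place of $\Theta_3^p$, $\Delta_3^p$ and $\Pi_3^p$.*

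*Proof:* Extension queries are now in NP, since $\phi\notin E$ is witnessed by a truth assignment. This lowers the upper bounds.

For the lower bounds use Theorem 2.1 with $Z$ empty and formulae in 3-CNF. Each set $\Gamma$ in Section 4.1 is then defined by polynomially many conditions on a bounded number of coordinates, with one exception. The condition of Lemma 4.14 that $X\oplus Y$ exceeds $X$ says that $Y\ne\mathbf 0$ and that $X_t=0$ at the first $t$ with $Y_t=1$. This takes $m+1$ clauses. Since $x_i\ne v$ can be written as $\bigvee_{w\ne v}p_{i,w}$, polynomially many positive clauses define $\Gamma$, and the queries can be written without negation.

Let $\delta_{i,v}$ have the conclusion $p_{i,v}$ and the justifications $\neg p_{i,w}$ for $w\ne v$. For each clause $q_1\vee\dots\vee q_l$ add the default ${:}\neg z,\neg q_1,\dots,\neg q_l/z$, where $z$ is a new atom. These added defaults are never generating, and we place them last. The extensions correspond exactly to the points of $\Gamma$. The reductions remain correct, because they never used a point with $x_f=0$ to exclude another point. The copies in Lemma 4.18 are obtained by adding justifications over new atoms. □

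## 5. Prioritized Default Logics Based on Selection

A declarative semantics need not compare extensions in pairs. It might, for example, select the generating sets that have maximum total weight for some positive weights that agree with the priorities. In this section we allow such rules, and we assume no counterpart of (C2).

**Definition 5.1** *A* selection rule *is a polynomial time function $S$ that maps every explicitly listed nonempty finite family $F$ of rank sets to a nonempty subfamily, and satisfies the following conditions.*

- *(S1) $S$ commutes with strictly increasing maps on $\bigcup F$.*
- *(S2) If $F\subseteq G$, then $S(G)\cap F\subseteq S(F)$.*
- *(S3) If $S(G)\subseteq F\subseteq G$, then $S(F)=S(G)$.*
- *(S4) If $C\cup\{a\}\in F$, $a<b$ and $a,b\notin C$, then $C\cup\{b\}\notin S(F)$.*

*Under total priorities, an extension is preferred if its rank set is selected from the rank sets of all extensions.*

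Conditions (S2) and (S3) together are path independence (Plott, 1973; Aizerman & Malishevski, 1981). Condition (S4) is Principle I.

**Theorem 5.2** *For every selection rule, cautious reasoning with normal default theories and total priorities is $\Delta_3^p$-hard.*

*Proof:* It suffices to establish properties (a) and (b) in the proof of Lemma 4.14.

For (a), connect $y$ to $x$ by raising one coordinate at a time. By (S4) only $x$ is selected from this chain. By (S3), $S(\{x,y\})=\{x\}$. By (S2), $y$ is not selected from any family that contains $x$.

For (b), say that a finite set $V$ of nonzero points *rejects* if $0\notin S(V\cup\{0\})$. By (S1), a member $y$ of a finite set $F$ of points is unselected if and only if $\{x-y\mid x\in F,\ x\ne y\}$ rejects. We first prove the following claim.

(∗) Let $V$ reject, and let $V'$ be a finite set of nonzero points. Assume that for each $v\in V$ some $v'\in V'$ has $\operatorname{sign}v'_i\ge\operatorname{sign}v_i$ for all $i$. Then $V'$ rejects.

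Multiply the positive coordinates of the members of $V$ by $\varepsilon>0$, and the negative ones by $1/\varepsilon$. By (S1) the new $V$ still rejects, and for small $\varepsilon$ each $v$ is at most $v'$ in every coordinate. In $V\cup V'\cup\{0\}$ the point $0$ is unselected by (S2), and the members of $V\setminus V'$ are unselected by (a). Removing the latter by (S3) proves (∗).

We now order the coordinates. We maintain the set $J$ of coordinates not yet listed, and a set $V$ that does not reject. Each member of $V$ equals 1 on $J$ and has a negative coordinate outside $J$. Initially $J=\{1,\dots,k\}$ and $V=\emptyset$.

Let $K$ consist of $0$ and the nonzero vectors $u$ vanishing outside $J$ for which $V\cup\{u\}$ rejects. By (∗), membership in $K$ depends only on signs. By (a), $K$ contains the nonnegative vectors that vanish outside $J$.

Let $u,v\in K$ be nonzero, let $N>\max_i|u_i|$, and consider the family $NV\cup\{0,u,u+v\}$. The point $0$ is unselected because $u\in K$. The point $u$ is unselected because $v\in K$ and each $Nw-u$ with $w\in V$ has the signs of $w$. By (S3), $0$ is unselected in $NV\cup\{0,u+v\}$. As $V$ does not reject, it follows that $u+v\ne0$ and $u+v\in K$.

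Thus $K$ is a sign cone that contains no $-e_j$. By Lemma 4.7 it has a veto $i$, that is, $V\cup\{z_{i,J}\}$ does not reject. Such an $i$ is found with at most $k$ evaluations of $S$, on families of at most $k+1$ sets. List $i$ next, add $z_{i,J}$ to $V$, and remove $i$ from $J$.

At the end $V$ does not reject. Every vector whose first nonzero coordinate in the resulting ordering is negative has signs at most those of a member of $V$. By (∗), no finite set of such vectors rejects. This is (b). □

Lexicographic comparison gives a selection rule whose logic is in $\Delta_3^p$ for total priorities. That logic therefore translates in polynomial time to the logic of every other selection rule.

None of (S1), (S3) and (S4) can be omitted from the theorem unless $\Theta_3^p=\Delta_3^p$. Selecting the sets with the least sum of ranks violates only (S1), and gives a problem in $\Theta_3^p$ because there are polynomially many sums. Selecting every set that (S4) does not exclude violates only (S3), and gives a problem in $\Pi_2^p$ because only $n^2$ exchanges have to be tested. A comparison of type 1 violates only (S4).

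## 6. Related Work on Prioritized Default Reasoning

The closest work is that of Rintanen (1998a). For lexicographic comparison with total priorities, the $\Delta_3^p$-completeness and the tractability of the Horn class are proved there. The use of Krentel's problem and the stepwise computation of a best extension are taken from that article.

Other criteria have been analyzed individually in related settings. Cayrol, Lagasquie-Schiex and Schiex (1998) treat best-out, inclusion and lexicographic preference for stratified belief bases. Brewka, Delgrande, Romero and Schaub (2023) give a general framework for preferences among stable models and study its complexity. Bernreiter, Maly and Woltran (2021) give a framework for choice logics in which both $\Theta_2^p$-complete and $\Delta_2^p$-complete cases occur. We know of no earlier classification that covers all priority comparisons satisfying a set of axioms.

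Axioms for lifting an order to sets are surveyed by Barberà, Bossert and Pattanaik (2004). Condition (C2) is one half of the additivity axiom of comparative probability (Kraft, Pratt, & Seidenberg, 1959). Bossert (1995) characterizes lexicographic rules on the positions of sets of a fixed size. Rows 1 and 2 of Table 1 are versions of the democratic and elitist comparisons of Modgil and Prakken (2013). Maly (2021) studies the complexity of deciding whether a lifting with given properties exists, which is a different problem from reasoning with a fixed one.

That ordinal and transitive aggregation leads to vetoes and lexicographic rules is well known (Fishburn, 1975; Andréka, Ryan, & Schobbens, 2002), and Doyle and Wellman (1991) brought arguments of this kind to default reasoning. Lemma 4.7 belongs to this tradition. Our contribution is to derive complete complexity classifications from it, for sets whose sizes differ and whose elements interleave arbitrarily.

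Our theorems concern semantics that depend only on the generating sets and their ranks. They do not cover semantics that inspect derivations, such as those of Brewka (1994), Baader and Hollunder (1995), and Delgrande, Schaub and Tompits (2003). These keep the complexity of the underlying formalism. The theorems also do not cover treatments of partial priorities other than the one in Definition 4.2.

## 7. Conclusions

We have determined the complexity of cautious reasoning for every polynomial time preorder on generating sets that satisfies (C1)–(C3). There are four types of comparisons, which give three complexity classes for total priorities and two for arbitrary priorities. The same classification holds one level lower for normal logic programs.

Within this family, the two computational effects of lexicographic comparison have different explanations. Its cost is shared by every comparison that obeys Principle I, and more generally by every selection rule of Definition 5.1. Its benefit is special. Unless P = NP, total priorities make the Horn class tractable exactly when the comparison is essentially lexicographic, and among cancellative comparisons only when it is lexicographic.
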